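\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hS}{\hat S}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Source-Channel Separation between Weak-Sense and Strong-Sense Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without common randomness, source-channel separation is optimal when perception is measured symbol by symbol, and can fail when it is measured on the whole block. We ask how far the first statement extends when every $k$ of the $n$ reconstruction symbols must follow the source distribution. Separation is optimal for all finite memoryless sources and channels if and only if $k=o(n)$. For $k=\alpha n$, it matters whether the marginals must match approximately or exactly. In the approximate case we give the distortion-rate function in single-letter form. In the exact case, fixed-length source codes of rate $R$ nats pay the entire strong-sense penalty once $\alpha>2R$, for every finite source and distortion measure. For the uniform binary source with Hamming distortion, we give bounds for the exact case that agree up to a factor of two in $\alpha$. When this source is sent over a noisy binary symmetric channel at one use per symbol, there is an interval of $\alpha$ on which separation is optimal if an exponentially small error in the marginals is allowed, but suffers its full strong-sense loss if no error is allowed.
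\end{abstract}

\section{Introduction}

Under an additive distortion measure, a memoryless channel can be replaced by a bit pipe of the same capacity at no asymptotic cost \cite{shannon}. Tian, Chen and Narayanan \cite{TCN} examined this principle under a perception constraint \cite{blau}, which asks the reconstruction to be distributed like the source. In the absence of common randomness they found two opposite answers. If each symbol is tested on its own (the weak sense), separation is always optimal. If the block is tested as a whole (the strong sense), separation can fail. In an example from \cite{qu}, uniform bits sent uncoded over a binary symmetric channel BSC$(p)$ have distortion $p$, whereas separate coding cannot improve on $2p(1-p)$.

A large gap lies between these two requirements. The weak sense ignores all dependence among symbols, while the strong sense admits tests as global as the parity of the entire block. In this work we require every set of $k$ out of $n$ reconstruction symbols to have the source distribution, and we ask how large $k$ can be before separation fails. The requirement may be imposed with vanishing total variation error (near-perfect realism) or with no error (perfect realism). For finite alphabets and fixed-length codes, we prove the following.
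\begin{itemize}
\item Under either requirement, separation is optimal for all sources, distortion measures and channels if and only if $k=o(n)$.
\item Under near-perfect realism with $k=\alpha n$, the distortion-rate function has a single-letter form. In the binary example, separation is optimal exactly when $\alpha$ is at most the capacity in bits.
\item Under perfect realism, a source code of rate $R$ nats gains nothing over the strong sense once $\alpha>2R$. At low rates, constraints that each involve a small fraction of the block are therefore as costly as the constraint on the whole block.
\item For the uniform binary source with Hamming distortion, we bound the distortion-rate function under perfect realism from above and below by one explicit function, evaluated at $\alpha$ and at $\alpha/2$.
\end{itemize}

It follows that perfect and near-perfect realism are not interchangeable at intermediate scales, although they are at $k=1$ and at $k=n$ (see \cite{wagner,hamdiSI} for the latter on general alphabets). For example, take $p=0.11$ and $k=0.4n$. Separate coding approaches the optimal distortion $0.11$ with every $k$-symbol marginal exponentially close to uniform. If these marginals must be exactly uniform, the best distortion of separate coding is $0.1958$, the same as for $k=n$.

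The source coding problem was solved for $k=1$ in \cite{chen} and for $k=n$ in \cite{saldi,wagner}; see also \cite{hamdiPR}. The closest work between the two extremes appears to be \cite{hamdiAR}. There a critic inspects a batch of entire reconstructions, and the need for common randomness depends on the batch size. Our constraint concerns subsets of a single reconstruction.

We use several tools from other areas. Soft covering on all subsets at once comes from the wiretap channel of type II \cite{goldfeld}. Exact $k$-wise independence is known to need larger sample spaces than its approximate version \cite{naor}. Distributions are corrected through their low-degree Fourier coefficients in \cite{agm,odonnell}, and random supports are studied in \cite{austrin}. Tail bounds under limited independence appear in \cite{sss} and, in terms of dual distance, in \cite{tietavainen,abl}. Our converses need such bounds with no loss in the exponent, for arbitrary conditional types (Lemma~\ref{lem:sanov}) and arbitrary weights (Lemma~\ref{lem:tail}).

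Section~\ref{sec:prelim} defines the problem. Sections~\ref{sec:near} and~\ref{sec:perfect} state the results for near-perfect and perfect realism, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} lists what remains open. A technical proposition is proved in the appendix.

\section{Preliminaries and Problem Definitions}
\label{sec:prelim}

\subsection{Notation and Preliminaries}

Information is measured in nats. The binary entropy function is $h$, and $h^{-1}$ is its inverse with values in $[0,\frac12]$. The source is i.i.d.\ with law $P$ on a finite alphabet $\mathcal S$, where $|\mathcal S|\ge2$ and $P_{\min}=\min_sP(s)>0$. The distortion measure $\delta:\mathcal S\times\mathcal S\to[0,\delta_{\max}]$ is averaged over the block. The channel is discrete and memoryless with capacity $C>0$, and may be used $\kappa>0$ times per source symbol. Both terminals have private randomness, and there is no common randomness.

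For functions on $\mathcal S^n$, $\|\cdot\|$ is the norm of $L^2(P^n)$. A function has \emph{degree at most $k$} if it is a sum of functions of at most $k$ coordinates each, and $f^{\le k}$ is the orthogonal projection of $f$ onto these functions. We call a law $Q$ on $\mathcal S^n$ \emph{$k$-wise independent} if all its $k$-symbol marginals equal $P^k$. Equivalently, its density $f=Q/P^n$ satisfies $f^{\le k}=1$.

A terminal holding a variable with law $Q$ can turn it into one with law $Q'$ by applying the kernel of a maximal coupling. This changes the variable with probability $d_{TV}(Q,Q')$. We call this step a \emph{repair}.

\subsection{Realism at Scale $k$}

\begin{definition}
Let $1\le k_n\le n$. A sequence of reconstructions $\hS^n$ has near-perfect $k_n$-wise realism if
\begin{align}
\epsilon_n\triangleq\max_{|T|=k_n}d_{TV}(P_{\hS_T},P^{k_n})\to0,
\end{align}
where $T$ ranges over subsets of $\{1,\ldots,n\}$. It has perfect $k_n$-wise realism if $\epsilon_n=0$ for all large $n$.
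\end{definition}

Unless stated otherwise, $k=k_n=\lceil\alpha n\rceil$ with $\alpha\in(0,1]$.

\begin{definition}
A source code consists of an encoder $P_{Z|S^n}$ and a decoder $P_{\hS^n|Z}$, where the message $Z$ takes $N$ values. Consider code sequences with $\limsup\frac1n\ln N\le R$. The infimum of the limit superior of their expected distortion is denoted by $D^{\approx}_\alpha(R)$ under near-perfect realism and by $D^{=}_\alpha(R)$ under perfect realism.
\end{definition}

In \cite{TCN}, rate is measured by entropy, and many blocks are concatenated before channel coding. Concatenation does not preserve $k/n$, so we use fixed-length messages, which a channel code can carry directly. Our converses for perfect realism rely on this.

For $\alpha\in[0,1]$, define
\begin{align}
F_\alpha(R)\triangleq\min\big\{&\E\delta(S,\hS):\ S\leftrightarrow U\leftrightarrow\hS,\ P_S=P_{\hS}=P,\notag\\
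&I(S;U)\le R,\ \alpha I(U;\hS)\le R\big\}.
\end{align}
By the support lemma, $U$ needs at most $2|\mathcal S|+1$ values. By time sharing, $F_\alpha$ is convex, and hence continuous for $R>0$. The function $F_0$, for which $U=\hS$ is optimal, is the weak-sense distortion-rate function at zero perception loss \cite{chen}. The function $F_1$ is its strong-sense counterpart without common randomness, and is achievable with $P_{\hS^n}=P^n$ \cite{saldi,wagner}. In particular, $D^=_\alpha\le F_1$.

\subsection{Joint and Separate Coding}

A joint code maps $S^n$ to at most $\kappa n$ channel inputs, and maps the channel outputs to $\hS^n$. Both realism requirements imply the weak-sense requirement in total variation. By \cite[Theorem 3]{TCN}, the asymptotic distortion of joint codes is therefore at least $F_0(\kappa C)$.

A separate code sends the message of a source code of rate $R<\kappa C$ through a reliable channel code. Repairing the decoded message to the law of $Z$ preserves the output law exactly and changes the distortion by $o(1)$. The \emph{separate coding distortion} is accordingly $\inf_{R<\kappa C}D^{\approx}_\alpha(R)$ or $\inf_{R<\kappa C}D^{=}_\alpha(R)$, and is defined in the same way for a general sequence $k_n$. Separation is \emph{optimal} if this equals the infimum of the distortions achieved by joint codes under the same requirement.

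\subsection{The Binary Example}

The \emph{binary source} is uniform on $\{-1,1\}$ with Hamming distortion, so that $\E\delta(S,\hS)=(1-\E S\hS)/2$. Let
\begin{align}
\phi(r)\triangleq\ln2-h\Big(\frac{1-r}2\Big)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)},\label{eq:phi}
\end{align}
and let $\mu(R)\triangleq\max\{r\in[0,1]:\phi(r)\le R\}$. Since $\phi$ is a convex function of $r^2$, a uniform sign $X$ and any $U$ satisfy
\begin{align}
\E\big[(\E[X|U])^2\big]\le\mu(I(X;U))^2.\label{eq:mean}
\end{align}

The \emph{binary example} is this source sent over BSC$(p)$, with $0<p<\frac12$ and $\kappa=1$. Here $C=\phi(1-2p)$. Uncoded transmission has distortion $p=F_0(C)$ and an i.i.d.\ uniform output, so it is an optimal joint code for every $k$.

\section{Coding under the Near-Perfect Requirement}
\label{sec:near}

\begin{theorem}\label{thm:near}
For $\alpha\in(0,1]$ and $R>0$, we have $D^{\approx}_\alpha(R)=F_\alpha(R)$. Every larger distortion is achievable with $\epsilon_n$ decaying exponentially.
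\end{theorem}

Taking $U=\hS$ shows that separation is optimal under near-perfect realism whenever
\begin{align}
\alpha\le\kappa C/H(S).\label{eq:threshold}
\end{align}
This threshold cannot be raised in general. For the binary source, (\ref{eq:mean}) and the Cauchy--Schwarz inequality give
\begin{align}
F_\alpha(R)=\tfrac12\big(1-\mu(R)\mu(R/\alpha)\big),\label{eq:binaryF}
\end{align}
the minimum being attained by two BSCs in cascade. At $R=C$ this equals $p$ only if $\mu(C/\alpha)=1$. In the binary example, separation is thus optimal if and only if $\alpha\le C/\ln2$.

\section{Coding under the Perfect Requirement}
\label{sec:perfect}

\subsection{Separation: Small Scales}

\begin{theorem}\label{thm:free}
If $\alpha\le\frac12$ and $h(\alpha)+\alpha\ln(P_{\min}^{-1}-1)<R$, then $D^=_\alpha(R)=F_0(R)$.
\end{theorem}

This determines how far the weak-sense separation theorem of \cite{TCN} extends at zero perception loss.

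\begin{corollary}\label{cor:sublinear}
Under either perfect or near-perfect $k_n$-wise realism, separation is optimal for all finite sources, distortion measures, channels and $\kappa$ if and only if $k_n=o(n)$.
\end{corollary}

Indeed, every $R>0$ satisfies the condition of Theorem~\ref{thm:free} for some $\alpha>0$. If $k_n=o(n)$, separate coding therefore attains $F_0(\kappa C)$. If instead $k_n\ge\alpha n$ infinitely often, take the binary example with $C<\alpha\ln2$ and use the converse part of Theorem~\ref{thm:near}, whose proof applies along any subsequence of blocklengths.

\subsection{The Full Penalty: Large Scales}

\begin{theorem}\label{thm:full}
For every finite source and distortion measure, if $\alpha>2R>0$, then $D^=_\alpha(R)=F_1(R)$.
\end{theorem}

Relaxing $k=n$ to $k=\lceil\alpha n\rceil$ can only help joint codes. Hence any gap between joint and separate coding under perfect strong-sense realism persists, undiminished, for all $\alpha>2\kappa C$. Near-perfect realism behaves differently: by (\ref{eq:binaryF}), the binary source has $D^\approx_\alpha(R)<F_1(R)$ for all $\alpha<1$ and $0<R<\ln2$.

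\subsection{Failure of Separation: The Binary Source}

For $r\in[0,1]$ and $a>0$, let $\beta(r)\triangleq\frac12(1-\sqrt{1-r^2})$ and
\begin{align}
\Lambda(a,r)&\triangleq2\!\int_0^{\min\{a,\beta(r)\}}\!\!\ln\frac{r+\sqrt{r^2-4x(1-x)}}{2\sqrt{x(1-x)}}\,dx,\\
\nu_a(R)&\triangleq\max\{r\in[0,1]:\Lambda(a,r)\le R\}.
\end{align}
The function $\Lambda$ is the familiar growth exponent of the Krawtchouk polynomials \cite{mrrw,kalai}. We need the following properties, in which $b_j\triangleq\sqrt{(j+1)(n-j)}/n$, so that $b_{-1}=0$.

\begin{prop}\label{prop:rec}
(a) The function $\Lambda(a,\cdot)$ is continuous and strictly increasing, and $\Lambda(a,1)=h(\min\{a,\frac12\})$. Moreover, $\Lambda(a,r)\le\phi(r)$, with equality if and only if $a\ge\beta(r)$.

(b) Let $r_n\to r\in(0,1]$ and $\ell/n\to a\in(0,\beta(r))$. Suppose that $w_0=1$ and
\begin{align}
r_nw_j\le b_{j-1}w_{j-1}+b_jw_{j+1},\qquad0\le j<\ell.\label{eq:rec}
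\end{align}
For large $n$ we have $w_0\le\cdots\le w_\ell$ and $w_\ell^2\ge e^{n\Lambda(a,r)-o(n)}$, uniformly over such sequences $(w_j)$. If (\ref{eq:rec}) holds with equality, then $w_\ell^2=e^{n\Lambda(a,r)+o(n)}$.
\end{prop}

\begin{theorem}\label{thm:binary}
For the binary source and $0<R<\ln2$,
\begin{align}
\frac{1-\mu(R)\nu_{\alpha/2}(R)}2\le D^=_\alpha(R)\le\frac{1-\mu(R)\nu_{\alpha}(R)}2.\label{eq:sandwich}
\end{align}
Moreover, let $\omega=2\sqrt{\alpha(1-\alpha)}$ if $\alpha\le\frac12$, and $\omega=1$ otherwise. Then
\begin{align}
D^=_\alpha(R)\ge\tfrac12\big(1-\mu(R)\,\mu(R+\ln2-\phi(\omega))\big).\label{eq:lp}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:bsc}
In the binary example, let $\beta=\frac12-\sqrt{p(1-p)}$, and let $D$ be the separate coding distortion under perfect realism. Then
\begin{enumerate}
\item $D=p$ if $\alpha\le h^{-1}(C)$;
\item $D>p$ if $\alpha>\min\{2h^{-1}(C),\beta\}$;
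\item $D<2p(1-p)$ if $\alpha<\beta$;
\item $D=2p(1-p)$ if $\alpha\ge\min\{2\beta,\frac12\}$.
\end{enumerate}
\end{corollary}

The corollary follows from Theorem~\ref{thm:binary} and Proposition~\ref{prop:rec}(a), because the bounds are continuous in $R$, $\mu(C)=1-2p$, and $\beta=\beta(1-2p)$. It locates both the onset of the loss and its saturation within a factor of two. As $p\to0$, all four thresholds tend to $\frac12$, whereas the near-perfect threshold tends to $1$. Table~\ref{tab} gives some values.

We also have $2\beta<C/\ln2$ for every $p\in(0,\frac12)$. To see this, compare the power series of $2\beta(r)$ and $\phi(r)/\ln2$ in $r^2$. Both have positive coefficients that sum to one, and the ratio of their $j$th coefficients, $2j\binom{2j}{j}4^{-j}\ln2$, is strictly increasing. Hence $2\beta(r)<\phi(r)/\ln2$ on $(0,1)$. On the interval $2\beta\le\alpha\le C/\ln2$, separation is therefore optimal under near-perfect realism and suffers the whole strong-sense loss under perfect realism.

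\begin{table}[t]
\centering
\caption{Thresholds on $\alpha$ in the binary example (rounded)}
\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c||c|c|c|c|}
\hline
 & near-perfect & \multicolumn{4}{c|}{perfect (Corollary~\ref{cor:bsc})}\\
$p$ & Eq.~(\ref{eq:threshold}) & 1) & 2) & 3) & 4)\\ \hline\hline
0.01 & 0.919 & 0.334 & 0.401 & 0.401 & 0.500\\ \hline
0.11 & 0.500 & 0.110 & 0.187 & 0.187 & 0.374\\ \hline
0.30 & 0.119 & 0.016 & 0.032 & 0.042 & 0.083\\ \hline
\end{tabular}
\end{table}

\section{Proofs of Main Theorems}
\label{sec:proofs}

In the converses, $J$ is uniform on $\{1,\ldots,n\}$ and independent of everything else. Since the source is i.i.d.,
\begin{align}
I(S_J;Z,J)\le\tfrac1nI(S^n;Z)\le R+o(1).\label{eq:sourceside}
\end{align}

All the achievability proofs use the same encoder, which is based on the soft covering lemma \cite[Lemma IV.1]{cuff}. That lemma concerns a finite pair $(U,V)$ and at least $e^{\ell R'}$ independent codewords with law $P_U^\ell$, where $R'>I(U;V)$. If a uniformly chosen codeword is passed through $P_{V|U}^\ell$, the expected total variation distance between the output law and $P_V^\ell$ decays exponentially in $\ell$.

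Fix $S\leftrightarrow U\leftrightarrow\hS$ with $P_S=P_{\hS}=P$ and $I(S;U)<R$. Draw $N=\lceil e^{nR}\rceil$ independent codewords $u^n(z)$ from $P_U^n$. Let $Z$ be uniform, and let $\tilde S^n$ be the output of $P_{S|U}^n$ with input $u^n(Z)$. Couple $S^n\sim P^n$ maximally with $\tilde S^n$, and use the resulting $P_{Z|S^n}$ as the encoder. The message is then exactly uniform. Suppose that the decoder satisfies
\[
P_{\hS_i|Z=z}=P_{\hS|U}(\cdot|u_i(z))+o(1)
\]
uniformly in $i$ and $z$. By soft covering and the law of large numbers, the expected distortion tends to $\E\delta(S,\hS)$ in probability over the codebook. It only remains to control the output law.

\subsection{Proof of Theorem \ref{thm:near}}

\begin{proof}
For the converse, maximal coupling and Fano's inequality give $H(\hS_T)\ge kH(S)-\epsilon_nk\ln|\mathcal S|-\ln2$ whenever $|T|=k$. Hence
\[
\ln N\ge I(Z;\hS_T)\ge kH(S)-\sum_{i\in T}H(\hS_i|Z)-o(n).
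\]
Average over $T$ and set $U=(Z,J)$ to obtain
\[
\alpha\big(H(S)-H(\hS_J|U)\big)\le R+o(1).
\]
We also have (\ref{eq:sourceside}), the chain $S_J\leftrightarrow U\leftrightarrow\hS_J$, and $P_{\hS_J}\to P$. Reduce the alphabet of $U$ by the support lemma and pass to a convergent subsequence. The limit is feasible for $F_\alpha(R)$.

For achievability, by continuity of $F_\alpha$ we may take $I(S;U)<R$ and $\alpha I(U;\hS)<R$. Let the decoder pass $u^n(Z)$ through $P^n_{\hS|U}$, and put $\Delta_T=d_{TV}(P_{\hS_T},P^k)$. Soft covering at length $k$ gives $\E\Delta_T\le e^{-cn}$ for some $c>0$ and all large $n$. Changing one codeword changes $\Delta_T$ by at most $1/N$, so McDiarmid's inequality yields
\[
\Pr\big(\Delta_T>e^{-cn}+N^{-1/4}\big)\le e^{-2\sqrt N}.
\]
A union bound over the at most $2^n$ sets $T$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

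The following lemma makes the marginals of a random code exact. We write $u$ for a codeword $u^n$.

\begin{lemma}\label{lem:repair}
Suppose that, given the codeword $u$, the decoder output has density $q_u$ with respect to $P^n$. Let $s_u$ be functions with $s_u^{\le k}=q_u^{\le k}$. Suppose that for some $\gamma>0$, all large $n$ and every $x\in\mathcal S^n$, a random codeword $u$ satisfies
\[
\E s_u(x)=1,\quad\E s_u(x)^2\le Ne^{-\gamma n},\quad|s_u(x)|\le Ne^{-\gamma n}.
\]
Then, with probability tending to one, the output law is within total variation distance $2/n$ of a $k$-wise independent law.
\end{lemma}

\begin{proof}
The output density is $f=\frac1N\sum_zq_{u(z)}$. Put $g=\frac1N\sum_zs_{u(z)}-1$, so that $(f-g)^{\le k}=1$. Bernstein's inequality gives
\[
\Pr(|g(x)|>1/n)\le2\exp\big(-e^{\gamma n}/(4n^2)\big).
\]
Thus $\max_x|g(x)|\le1/n$ with probability tending to one. In that case $\tilde f=(f-g+1/n)/(1+1/n)$ is nonnegative, satisfies $\tilde f^{\le k}=1$, and has $\E_{P^n}|\tilde f-f|\le3/n$.
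\end{proof}

When the lemma applies, a repair of the output gives perfect realism at an extra distortion of at most $2\delta_{\max}/n$.

\begin{proof}[Proof of Theorem \ref{thm:free}]
Theorem~\ref{thm:near} gives $D^=_\alpha\ge F_\alpha\ge F_0$. For the other direction, take $U=\hS$ with $I(S;\hS)<R$, and let the decoder output the codeword. Choose
\[
s_u(x)=q_u^{\le k}(x)=\sum_{|T|\le k}\prod_{i\in T}\Big(\frac{\one\{u_i=x_i\}}{P(x_i)}-1\Big).
\]
Let $\xi=P_{\min}^{-1}-1\ge1$. For fixed $x$, the factors are independent with mean zero, and their variances and absolute values are at most $\xi$. Hence $\E s_u(x)=1$, and both $\E s_u(x)^2$ and $|s_u(x)|$ are at most
\[
\sum_{j\le k}\binom nj\xi^j\le e^{n(h(\alpha)+\alpha\ln\xi)+o(n)}.
\]
Lemma~\ref{lem:repair} applies, and the continuity of $F_0$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:full}}

The main step is to show that $k$-wise independence gives the upper bound in Sanov's theorem, with no loss in the exponent, down to probabilities of about $e^{-k/2}$. For a finite set $\mathcal U$ and sequences $u^n\in\mathcal U^n$ and $x^n\in\mathcal S^n$, define
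\[
G_t(u^n,x^n)\triangleq\max_V\sum_{i=1}^t\ln\frac{V(x_i|u_i)}{P(x_i)}.
\]
The maximum is over channels $V$ from $\mathcal U$ to $\mathcal S$, and is attained by the conditional type of $x^t$ given $u^t$.

\begin{lemma}\label{lem:sanov}
Let $n$ be sufficiently large in terms of $P$ and $|\mathcal U|$. If $X^n$ is $k$-wise independent and $0<L\le k/2-n^{2/3}$, then for every $u^n$,
\[
\Pr\big(G_n(u^n,X^n)\ge L\big)\le4n(n+1)^{|\mathcal U||\mathcal S|}e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $c=\ln(1/P_{\min})$. We have $G_0=0$ and $G_t\le G_{t-1}+c$. Therefore $G_n\ge L$ implies $G_t\in[L,L+c]$ for some $t$. Fix $t$ and a conditional type $V$ given $u^t$ for which $G_t$ takes a value $G\in[L,L+c]$, and let $A\subseteq\mathcal S^t$ be its type class. There are at most $n(n+1)^{|\mathcal U||\mathcal S|}$ such pairs $(t,V)$, so it suffices to show that $\Pr(X^t\in A)\le4e^{-G}$.

Consider the function
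\[
\psi(x^t)=\prod_{i=1}^t\sqrt{V(x_i|u_i)/P(x_i)}.
\]
It has $\|\psi\|=1$ and equals $e^{G/2}$ on $A$. Under $P$, its $i$th factor has mean $m_i=\sum_x\sqrt{V(x|u_i)P(x)}$ and variance $1-m_i^2$. Split each factor into its mean and its centered part, and expand the product into orthogonal terms. With $g=\psi^{\le\lfloor k/2\rfloor}$, this gives
\[
\|\psi-g\|^2=\Pr\Big(\sum_{i=1}^tB_i>k/2\Big),
\]
where the $B_i$ are independent Bernoulli variables with means $1-m_i^2$. By Jensen's inequality,
\[
\sum_i(1-m_i^2)\le-2\sum_i\ln m_i\le\sum_iD\big(V(\cdot|u_i)\|P\big)=G.
\]
Since $G\le k/2-n^{2/3}+c$, Hoeffding's inequality shows that $\|\psi-g\|^2\le\exp(-n^{1/3})$ for large $n$.

Symmetry turns this mean-square approximation into a pointwise one on $A$. The coordinate permutations that fix $u^t$ leave $\psi$ invariant and commute with the projection. They act transitively on $A$, so $g$ takes a constant value $\theta e^{G/2}$ there. The standard lower bound on the probability of a type class under its own type gives
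\[
e^GP^t(A)=V^t(A|u^t)\ge(n+1)^{-|\mathcal U||\mathcal S|}.
\]
Consequently,
\[
(1-\theta)^2(n+1)^{-|\mathcal U||\mathcal S|}\le\|\psi-g\|^2\le\exp(-n^{1/3}),
\]
and $\theta\ge\frac12$ for large $n$. Finally, $g^2$ has degree at most $k$, so
\[
\tfrac14e^G\Pr(X^t\in A)\le\E g(X^t)^2=\|g\|^2\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Only the lower bound is needed. Consider codes of rate $R$ with perfect realism, and fix $R'\in(R,\alpha/2)$ and $\eta>0$. Partition the probability simplex on $\mathcal S$ into a finite family $\mathcal U$ of cells of $\ell_1$-diameter at most $\eta$. Let $u_i(z)$ be the cell containing $P_{S_i|Z=z}$, and put $U=u_J(Z)$.

Apply Lemma~\ref{lem:sanov} to $\hS^n$ and each fixed sequence $u^n(z)$, with $L=nR'$. A union bound over the $N$ messages gives
\[
\Pr\big(G_n(u^n(Z),\hS^n)\ge nR'\big)\to0.
\]
Now $G_n\le n\ln(1/P_{\min})$ and $\hS_J\sim P$. Choosing $V=P_{\hS_J|U}$ in the definition of $G_n$, we obtain
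\[
I(U;\hS_J)\le\tfrac1n\E G_n(u^n(Z),\hS^n)\le R'+o(1).
\]
By (\ref{eq:sourceside}), $I(S_J;U)\le R'+o(1)$ as well. The law $P_UP_{S_J|U}P_{\hS_J|U}$ therefore has distortion at least $F_1(R')-o(1)$.

The distortion of the code is $\E\sum_sP_{S_J|Z,J}(s)\delta(s,\hS_J)$. Replacing $P_{S_J|Z,J}$ by $P_{S_J|U}$ changes this by at most $\eta\delta_{\max}$, and yields the distortion of the law just considered. Letting $n\to\infty$, $\eta\to0$ and $R'\to R$ proves $D^=_\alpha(R)\ge F_1(R)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:binary}}

We write $\chi_T(x)=\prod_{i\in T}x_i$, $|v|$ for the Euclidean norm, and $u\circ x$ for the coordinatewise product. For equal weights, the next lemma is a classical orthogonal polynomial bound; compare \cite{tietavainen,abl}. We extend it to all weights by means of (\ref{eq:norm}) below, which is known in physics as a bound on the occupation numbers of hard-core bosons \cite{tennie}. A proof is included.

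\begin{lemma}\label{lem:tail}
Let $X^n$ consist of $\lceil\alpha n\rceil$-wise independent uniform signs, and let $r\in(0,1]$. For all $v\in\mathbb R^n\setminus\{0\}$ and $t\ge r|v|\sqrt n$,
\[
\Pr(\langle v,X^n\rangle=t)\le e^{-n\Lambda(\alpha/2,r)+o(n)},
\]
where the $o(n)$ term depends only on $\alpha$ and $r$.
\end{lemma}

\begin{proof}
Let $A$ be the event in question, and assume $\Pr(A)>0$. Put $f_T=\E[\chi_T(X^n)|A]$ and $w_j=(\sum_{|T|=j}f_T^2)^{1/2}$. For $j\le k/2$, the function $g=\sum_{|T|=j}f_T\chi_T$ satisfies $\E[g|A]=w_j^2$ and $\E g^2=w_j^2$. Since $\E g^2\ge\Pr(A)\E[g|A]^2$, we have
\begin{align}
\Pr(A)\,w_j^2\le1.\label{eq:christoffel}
\end{align}

To bound $w_j$ from below, let $M_j$ map arrays indexed by $j$-sets to arrays indexed by $(j+1)$-sets according to $(M_jc)_T=\sum_{i\in T}v_ic_{T\setminus i}$. We claim that
\begin{align}
|M_jc|\le b_j\sqrt n\,|v|\,|c|.\label{eq:norm}
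\end{align}
Expand $|M_jc|^2$. With $\lambda=(j+1)/n$, bound each cross term, indexed by $i\ne l$ in $T$, by
\begin{align*}
2v_iv_lc_{T\setminus i}c_{T\setminus l}\le{}&(1-\lambda)(v_i^2c_{T\setminus i}^2+v_l^2c_{T\setminus l}^2)\\
&+\lambda(v_l^2c_{T\setminus i}^2+v_i^2c_{T\setminus l}^2).
\end{align*}
For each $j$-set $K$, the total coefficient of $c_K^2$ is then
\[
\big(1+(1-\lambda)j\big)\sum_{i\notin K}v_i^2+\lambda(n-j)\sum_{i\in K}v_i^2=nb_j^2|v|^2,
\]
which proves (\ref{eq:norm}).

Since $\langle v,X^n\rangle=t$ on $A$, we have
\[
tf_T=\sum_{i\in T}v_if_{T\setminus i}+\sum_{i\notin T}v_if_{T\cup i}.
\]
On sets of size $j$, the two sums are given by $M_{j-1}$ and by the transpose of $M_j$. The triangle inequality and (\ref{eq:norm}) show that $(w_j)$ satisfies (\ref{eq:rec}) with $r_n=r$. Apply Proposition~\ref{prop:rec}(b) and (\ref{eq:christoffel}) at $\ell=\lfloor an\rfloor$, where $0<a<\min\{\alpha/2,\beta(r)\}$, and let $a$ increase to this minimum.
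\end{proof}

\begin{proof}[Proof of the lower bound in (\ref{eq:sandwich})]
Let $\sigma(z)=\E[S^n|Z=z]$, and let $D_n$ be the distortion of the code. Then
\begin{align}
1-2D_n=\tfrac1n\E\langle\sigma(Z),\hS^n\rangle,\label{eq:corr}
\end{align}
and (\ref{eq:mean}) and (\ref{eq:sourceside}) give $\frac1n\E|\sigma(Z)|^2\le\mu(R)^2+o(1)$. If $\nu_{\alpha/2}(R)=1$, the bound follows from the Cauchy--Schwarz inequality.

Otherwise, take $r\in(\nu_{\alpha/2}(R),1]$, so that $\Lambda(\alpha/2,r)>R$. Round the entries of $\sigma(z)$ toward zero to multiples of $1/n$, and call the result $v(z)$. Rounding changes the inner product with any sign vector by at most one, and $\langle v(z),\hS^n\rangle$ takes at most $2n^2+1$ values. By Lemma~\ref{lem:tail} and a union bound over these values and over $z$,
\[
\langle v(Z),\hS^n\rangle\le r|v(Z)|\sqrt n\le r|\sigma(Z)|\sqrt n
\]
with probability tending to one. Hence $1-2D_n\le r\mu(R)+o(1)$. Let $r$ decrease to $\nu_{\alpha/2}(R)$.
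\end{proof}

\begin{proof}[Proof of the upper bound in (\ref{eq:sandwich})]
If $\alpha\ge\beta(\mu(R))$, then $\nu_\alpha(R)=\mu(R)$ and the bound is $F_1(R)$. So assume $\alpha<\beta(\mu(R))$. Then $\alpha<\frac12$, and we can choose $r_1$ and $r$ with
\[
\omega<r_1<\mu(R)<r<\nu_\alpha(R).
\]
These choices ensure that $\phi(r_1)<R$, $\Lambda(\alpha,r)<R$ and $\alpha<\beta(r)$.

Use the common encoder with a uniform sign $U$ such that $\E US=r_1$. Write $\bar x=\frac1n\sum_ix_i$, and let $q$ be the density of the uniform law on a nonempty sphere $\{x:\bar x=r_n\}$, where $r_n\to r$. Given the codeword $u$, the decoder draws from the density $q_u(x)=q(u\circ x)$. Then $\E[\hS_i|Z]=r_nu_i(Z)$, so the distortion tends to $(1-r_1r)/2$. It remains to verify the conditions of Lemma~\ref{lem:repair}.

The functions $e_j=\binom nj^{-1/2}\sum_{|T|=j}\chi_T$, $0\le j\le k$, form an orthonormal basis of the space $\mathcal V$ of permutation-invariant functions of degree at most $k$. They satisfy
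\begin{align}
\bar x\,e_j=b_{j-1}e_{j-1}+b_je_{j+1}.\label{eq:jacobi}
\end{align}
The coefficient of $q$ along $e_j$ is the value of $e_j$ on the sphere. By (\ref{eq:jacobi}), these values satisfy (\ref{eq:rec}) with equality, and Proposition~\ref{prop:rec}(b) gives
\[
\|q^{\le k}\|^2=e^{n\Lambda(\alpha,r)+o(n)}.
\]

The function $q^{\le k}$ may be too large near the center of the sphere to serve in Lemma~\ref{lem:repair}. We replace it by a function with the same low-degree part that is supported on $\Omega=\{x:|\bar x|\le r_1\}$. For $g\in\mathcal V$ and large $n$, (\ref{eq:jacobi}) gives $\|\bar xg\|\le2b_k\|g\|$, and $2b_k\to\omega<r_1$. Therefore
\[
\|\one_\Omega g\|^2\ge\big(1-(2b_k/r_1)^2\big)\|g\|^2\ge c\|g\|^2
\]
for a constant $c>0$. The left side is the quadratic form of the self-adjoint map $g\mapsto(\one_\Omega g)^{\le k}$ on $\mathcal V$, so this map has an inverse of norm at most $1/c$. Let $g$ be the preimage of $q^{\le k}$, and put $s=\one_\Omega g$. Then
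\[
s^{\le k}=q^{\le k},\qquad\|s\|^2\le e^{n\Lambda(\alpha,r)+o(n)}.
\]
The function $s$ is constant on each sphere $\{\bar x=\mathrm{const}\}$, and each such sphere in $\Omega$ has probability at least $e^{-n\phi(r_1)}/(n+1)$. Thus
\[
\max_x|s(x)|\le e^{n(\phi(r_1)+\Lambda(\alpha,r))/2+o(n)}.
\]

Set $s_u(x)=s(u\circ x)$, so that $s_u^{\le k}=q_u^{\le k}$. For a uniform codeword $u$, we have $\E s_u(x)=1$ and $\E s_u(x)^2=\|s\|^2$. Both exponents above are less than $R$, so Lemma~\ref{lem:repair} applies. Finally, let $r_1\to\mu(R)$ and $r\to\nu_\alpha(R)$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:lp})]
We first bound $H(\hS^n)$, following the proof by Navon and Samorodnitsky \cite{navon} of the first linear programming bound \cite{mrrw}; see \cite{bhangale} for its use with entropy. Let $\mathsf A$ be the adjacency operator of the cube, so that $\mathsf A\chi_T=(n-2|T|)\chi_T$. By \cite{navon}, the subgraph induced on a Hamming ball of radius $\tau n$, $0<\tau<\frac12$, has largest eigenvalue $\lambda\ge2n\sqrt{\tau(1-\tau)}-o(n)$.

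Take $\tau\in(\frac{1-\omega}2,\frac12)$. Then $2\sqrt{\tau(1-\tau)}>1-2\alpha$, so $\lambda\ge n-2k+1$ for large $n$. Extend the Perron eigenvector of the ball by zero and normalize it to a density $q$, which satisfies $\mathsf Aq\ge\lambda q$ pointwise. Let $W^n$ have density $q$ and be independent of $\hS^n$. The density $f$ of $\hS^n\circ W^n$ satisfies $\mathsf Af\ge\lambda f$ and $f^{\le k}=1$. Hence
\[
\lambda\|f\|^2\le\E_{P^n}[f\,\mathsf Af]\le n+(n-2k)(\|f\|^2-1),
\]
so $\|f\|^2\le2k$. It follows that
\[
H(\hS^n)+nh(\tau)\ge H(\hS^n\circ W^n)\ge n\ln2-\ln(2k).
\]
Letting $\tau\to\frac{1-\omega}2$ gives $H(\hS^n)\ge n\phi(\omega)-o(n)$.

On the other hand, $H(\hS^n)\le\ln N+nH(\hS_J|Z,J)$. Therefore
\[
I(\hS_J;Z,J)\le R+\ln2-\phi(\omega)+o(1).
\]
Replace $\hS^n$ by $\E[\hS^n|Z]$ in (\ref{eq:corr}). The Cauchy--Schwarz inequality and (\ref{eq:mean}) now give (\ref{eq:lp}).
\end{proof}

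\section{Conclusion}
\label{sec:conclusion}

At zero perception loss and without common randomness, the weak-sense separation theorem extends to all marginals of sublinear size, and in general no further. For marginals of linear size, near-perfect realism has a single-letter distortion-rate function. Perfect realism can be more costly: for fixed-length source codes it is as costly as the strong sense when $\alpha>2R$.

We have not determined $D^=_\alpha(R)$ at every intermediate scale. The factor of two in (\ref{eq:sandwich}) has a classical counterpart, since $\Lambda(\alpha/2,1)$ and $\Lambda(\alpha,1)$ are the Rao and Gilbert--Varshamov exponents for binary orthogonal arrays of strength $\alpha n$. Positive perception loss, and the optimal joint coding distortion for general source-channel pairs at linear scales, also remain open.

\appendices
\section{Proof of Proposition \ref{prop:rec}}

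\begin{proof}
(a) The integrand defining $\Lambda$ is positive for $x<\beta(r)$, vanishes at $x=\beta(r)$, and is strictly increasing in $r$. At $r=1$ it equals the integrable function $\frac12\ln\frac{1-x}x$. This gives continuity, monotonicity and the value of $\Lambda(a,1)$. Substituting $y=1-2x$, we find for $0<r<1$ that
\begin{align*}
\frac{d}{dr}\Lambda(\beta(r),r)&=\int_{\sqrt{1-r^2}}^1\frac{dy}{\sqrt{y^2-(1-r^2)}}\\
&=\frac12\ln\frac{1+r}{1-r}=\phi'(r).
\end{align*}
Both $\Lambda(\beta(r),r)$ and $\phi(r)$ tend to zero as $r\to0$, so they are equal. The remaining claim follows from the positivity of the integrand.

(b) For large $n$ we have $b_{-1}\le b_0\le\cdots\le b_{\ell-1}$ and $(2b_{\ell-1}/r_n)^2\le\lambda$ for a constant $\lambda<1$. For $-1\le j<\ell$, put
\[
Y_j=\tfrac12\Big(r_n+\sqrt{r_n^2-4b_j^2}\Big).
\]
These numbers decrease from $Y_{-1}=r_n$, and satisfy $Y_j\ge r_n/2\ge b_j$ and $Y_j=r_n-b_j^2/Y_j$.

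We claim that $w_j>0$ and $y_j\triangleq b_jw_{j+1}/w_j\ge Y_j$ for $0\le j<\ell$. For $j=0$, (\ref{eq:rec}) gives $y_0\ge r_n\ge Y_0$. If the claim holds for $j-1$, then $w_j>0$ and
\[
y_j\ge r_n-\frac{b_{j-1}^2}{y_{j-1}}\ge r_n-\frac{b_{j-1}^2}{Y_{j-1}}=Y_{j-1}\ge Y_j.
\]
Thus $(w_j)$ is nondecreasing and $w_\ell\ge\prod_{j=0}^{\ell-1}Y_j/b_j$. Moreover,
\[
\frac2n\sum_{j=0}^{\ell-1}\ln\frac{Y_j}{b_j}\to\Lambda(a,r).
\]
Here the terms $\ln Y_j$ form a Riemann sum of a continuous function, up to a vanishing error, and the terms $\ln b_j$ are summed by Stirling's formula. This proves the lower bound.

Suppose now that (\ref{eq:rec}) holds with equality. Put $\varepsilon_j=y_j-Y_j\ge0$ and $\varepsilon_{-1}=0$. We have $y_0=Y_{-1}$, and for $j\ge1$,
\[
y_j-Y_{j-1}=\frac{b_{j-1}^2\varepsilon_{j-1}}{Y_{j-1}y_{j-1}}\le\lambda\varepsilon_{j-1}.
\]
Hence $\varepsilon_j\le\lambda\varepsilon_{j-1}+Y_{j-1}-Y_j$ for $0\le j<\ell$, and summing gives $\sum_j\varepsilon_j\le r_n/(1-\lambda)$. Since $Y_j\ge r_n/2$, we obtain $\prod_j(y_j/Y_j)\le e^{2/(1-\lambda)}$. So $w_\ell$ is within a constant factor of $\prod_jY_j/b_j$.
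\end{proof}

\begin{thebibliography}{99}
\bibitem{shannon} C. E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, vol. 7, pp. 142--163, 1959.
\bibitem{TCN} C. Tian, J. Chen, and K. Narayanan, ``Source-channel separation theorems for distortion perception coding,'' arXiv:2501.17706, 2025.
\bibitem{blau} Y. Blau and T. Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019.
\bibitem{qu} X. Qu, R. Li, J. Chen, L. Yu, and X. Wang, ``Channel-aware optimal transport: A theoretical framework for generative communication,'' arXiv:2412.19025, 2024.
\bibitem{wagner} A. B. Wagner, ``The rate-distortion-perception tradeoff: The role of common randomness,'' arXiv:2202.04147, 2022.
\bibitem{hamdiSI} Y. Hamdi, A. B. Wagner, and D. G\"und\"uz, ``Rate-distortion-perception trade-off with strong realism constraints: Role of side information and common randomness,'' arXiv:2507.14825, 2025.
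\bibitem{chen} J. Chen, L. Yu, J. Wang, W. Shi, Y. Ge, and W. Tong, ``On the rate-distortion-perception function,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 3, no. 4, 2022.
\bibitem{saldi} N. Saldi, T. Linder, and S. Y\"uksel, ``Output constrained lossy source coding with limited common randomness,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 9, 2015.
\bibitem{hamdiPR} Y. Hamdi, A. B. Wagner, and D. G\"und\"uz, ``The rate-distortion-perception trade-off: The role of private randomness,'' arXiv:2404.01111, 2024.
\bibitem{hamdiAR} Y. Hamdi, A. B. Wagner, and D. G\"und\"uz, ``The rate-distortion-perception trade-off with algorithmic realism,'' arXiv:2511.15255, 2025.
\bibitem{goldfeld} Z. Goldfeld, P. Cuff, and H. H. Permuter, ``Semantic-security capacity for wiretap channels of type II,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 7, 2016.
\bibitem{naor} J. Naor and M. Naor, ``Small-bias probability spaces: Efficient constructions and applications,'' \emph{SIAM J. Comput.}, vol. 22, no. 4, 1993.
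\bibitem{agm} N. Alon, O. Goldreich, and Y. Mansour, ``Almost $k$-wise independence versus $k$-wise independence,'' \emph{Inf. Process. Lett.}, vol. 88, no. 3, 2003.
\bibitem{odonnell} R. O'Donnell and Y. Zhao, ``On closeness to $k$-wise uniformity,'' in \emph{Proc. APPROX/RANDOM}, 2018.
\bibitem{austrin} P. Austrin and J. H{\aa}stad, ``Randomly supported independence and resistance,'' \emph{SIAM J. Comput.}, vol. 40, no. 1, 2011.
\bibitem{sss} J. P. Schmidt, A. Siegel, and A. Srinivasan, ``Chernoff--Hoeffding bounds for applications with limited independence,'' \emph{SIAM J. Discrete Math.}, vol. 8, no. 2, 1995.
\bibitem{tietavainen} A. Tiet\"av\"ainen, ``An upper bound on the covering radius as a function of the dual distance,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, no. 6, 1990.
\bibitem{abl} A. Ashikhmin, A. Barg, and S. Litsyn, ``Estimates of the distance distribution of codes and designs,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 3, 2001.
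\bibitem{mrrw} R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 23, no. 2, 1977.
\bibitem{kalai} G. Kalai and N. Linial, ``On the distance distribution of codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 5, 1995.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{tennie} F. Tennie, V. Vedral, and C. Schilling, ``Universal upper bounds on the Bose--Einstein condensate and the Hubbard star,'' \emph{Phys. Rev. B}, vol. 96, 2017.
\bibitem{navon} M. Navon and A. Samorodnitsky, ``Linear programming bounds for codes via a covering argument,'' \emph{Discrete Comput. Geom.}, vol. 41, 2009.
\bibitem{bhangale} A. Bhangale and A. Potukuchi, ``A note on the joint entropy of $n/2$-wise independence,'' in \emph{Proc. IEEE ISIT}, 2018.
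\end{thebibliography}
\end{document}
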